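\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\title{Las Vegas Below the Cube Root:\\
Unbiased Estimation for Restricted Boltzmann Machines\\ Through Learned Stopping Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a faster form of the Markov Chain Las Vegas (MCLV) estimator for Restricted Boltzmann Machines (RBMs). MCLV is unbiased, but with $n$ hidden units one of its tours can last about $2^n$ steps even when the Gibbs sampler mixes rapidly. Generic sum estimators reduce this factor to $2^{n/3}$, and no generic method does better. Our estimator learns a randomized stopping rule from the conditional distributions of the RBM. It is exactly unbiased, its error has exponential tails, and the exponential factor in its expected running time is $2^{\gamma n}$ with $\gamma=(1+\kappa-\sqrt{1-\kappa+\kappa^2})/3$. Here $\kappa$ is the average information, in bits, that the visible layer carries about one hidden unit. If the sampler has spectral gap $\delta$, then $\gamma\le 1/3-\delta/9$, and $\gamma\to0$ as $\delta\to1$.
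\end{abstract}

\section{Introduction}

Fitting or scoring an energy-based generative model calls for sums over all of its states. A Restricted Boltzmann Machine (RBM) gives a visible vector $v\in\{0,1\}^{n_V}$ and a hidden vector $h\in\{0,1\}^{n}$ the probability
\[
\pi(v,h)=\frac1Z\exp\big(v^{\mathsf T}\mathbf Wh+\mathbf b^{\mathsf T}v+\mathbf a^{\mathsf T}h\big),
\]
and the sums of interest have the form
\[
F(f)=Z\sum_{v,h}f(v,h)\,\pi(v,h).
\]
They include the partition function $Z$ and a positive multiple of the likelihood gradient. Approximating them is intractable in general (Long and Servedio 2010), so guarantees are usually expressed through the spectral gap $\delta$ of the Gibbs sampler.

Savarese, Kakodkar, and Ribeiro (2018) estimate $F(f)$ by Markov Chain Las Vegas (MCLV). They form a stopping set $\cS$ of known weight $Z_\cS$ from the training data, and add up $f$ along $R$ tours that begin and end in $\cS$. Their main guarantee, Theorem~3 of that paper, is that the result $\hat F$ is unbiased and that, when $|f|\le B$,\footnote{The bound printed there does not change when a constant is added to the energy, so we read it as a bound on $(\hat F-F)/Z_\cS$. For vector-valued $f$ we use the Euclidean norm where they use the $\ell_1$ norm.}
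\begin{equation}\label{e:old}
\PP\big(|\hat F-F(f)|\ge\epsilon BZ\big)=O\!\left(\frac1{\delta\epsilon^2R}\right).
\end{equation}
The price is the length of a tour, whose mean is $Z/Z_\cS$. If no hidden state has probability above $2^{-\alpha n}$, this is at least $2^{\alpha n}/|\cS|$, whatever the training data and however large $\delta$ is.

One can instead give up unbiasedness and feed Gibbs samples and uniform samples to a generic sum estimator (Motwani, Panigrahy, and Xu 2007; Beretta and T\v{e}tek 2022). The exponential factor is then $2^{n/3}$, and those authors show that it is optimal for generic weights. To our knowledge this is the best existing worst-case bound that assumes mixing only of the RBM's own sampler.

\paragraph{Learning where to stop.}
A Gibbs sample $(v,h)$ is more useful than a single stored state. It supplies the product distribution $\pi(\cdot\mid v)$, which can cover exponentially many likely states. A mixture of many such distributions makes a large target for tours, but is slow to evaluate. We therefore file each sample under a block of its hidden bits, and keep one sample per key. We prove that at least one of three targets is always large: the stored states, a product of the marginals, or one of these tables. The tours then stop at random according to a rule built from all three.

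\paragraph{Contributions.}
{\bf (1)} We introduce MCLV with learned stopping (LS-MCLV). It is unbiased for every $f$, and it improves the right side of \eqref{e:old} to $4e^{-\delta\epsilon^2R/75}$ (Theorem~\ref{t:acc}).
{\bf (2)} Our main result, Theorem~\ref{t:time}, replaces the cost $Z/Z_\cS$ by $\min\{Z/Z_\cS,2^{\gamma n}\}$, up to polynomial factors, for every RBM. We always have $\gamma<1/3$. The gain over $2^{n/3}$ is exponential if the gap is constant, and also if a sweep flips a constant fraction of the hidden units.
{\bf (3)} A variant that does more arithmetic lowers the exponential factor in the number of Gibbs sweeps to $2^{\kappa n/3}$. This exponent is optimal in an oracle model that exposes the conditional distributions (Theorem~\ref{t:sweeps}).

\section{LS-MCLV Estimation with Statistical Guarantees}

We first define tours for a randomized stopping rule, then the estimator, and then the pilot phase that chooses the rule. Accuracy holds whatever rule is chosen, so the pilot affects only the running time. All proofs are in the appendix.

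\paragraph{Preliminaries.}
We assume $n\ge2$ and write $\log$ for $\log_2$. Marginals and conditionals of the RBM are also denoted by $\pi$. Thus $\pi(h\mid v)=\prod_i\pi(h_i\mid v)$ and $\pi(h)=w(h)/Z$, where
\[
w(h)=e^{\mathbf a^{\mathsf T}h}\prod_{k=1}^{n_V}\big(1+e^{\mathbf b_k+(\mathbf Wh)_k}\big).
\]
A \emph{sweep} from $h$ draws $v\sim\pi(\cdot\mid h)$ and then $h'\sim\pi(\cdot\mid v)$. Its transition matrix $P$ on hidden states is reversible and positive semidefinite, and $1-\delta$ is its second largest eigenvalue. The set $\cS$ is any nonempty set of hidden states, and $Z_\cS=\sum_{h\in\cS}w(h)$. Put
\[
L=\ln(100n)+n\ln2+\sum_i|\mathbf a_i|+\sum_{k,i}|\mathbf W_{ki}| .
\]
Our running times depend on the mutual informations $I(h_i;v)$, in bits, through
\[
\kappa=\frac1n\sum_{i=1}^nI(h_i;v)\in[0,1],
\qquad
\gamma=\frac{1+\kappa-\sqrt{1-\kappa+\kappa^2}}3 .
\]
The algorithm does not need to know $\kappa$.

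\paragraph{Tours and stopping rules.}
A distribution $q$ on hidden states and a level $\theta>0$ define
\[
s(h)=\min\Big\{1,\frac{\theta q(h)}{w(h)}\Big\},\qquad m=\sum_h\pi(h)s(h).
\]

\begin{definition}[Tour]
Start from $h^{(0)}$ with law $\pi(h)s(h)/m$ and run sweeps $h^{(j)}\to v^{(j)}\to h^{(j+1)}$. On reaching $h^{(j)}$ with $j\ge1$, stop with probability $s(h^{(j)})$. The index $\xi$ at which this happens is the length of the tour, and its sum is $Y=\sum_{j=0}^{\xi-1}f(v^{(j)},h^{(j)})$.
\end{definition}

\begin{lemma}[Moments of a tour]\label{l:tour}
We have $m\,\EE Y=F(f)/Z$ and $\EE\xi=1/m$. For every integer $k\ge2$, $\EE(m\xi)^k\le k!\,\delta^{1-k}$.
\end{lemma}

\subsection{The LS-MCLV Estimator}

To obtain starting states, draw proposals $h\sim q$ and keep each with probability $\min\{1,w(h)/(\theta q(h))\}$, until $R$ have been kept. Attach an independent exponential variable of mean one to every proposal, kept or not, and let $\tau$ be their total. Run one tour from each kept state, with sums $Y_1,\dots,Y_R$, and return
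\begin{equation}\label{e:est}
\hat F(f)=\frac{(R-1)\theta}{\tau}\cdot\frac1R\sum_{r=1}^RY_r .
\end{equation}

It remains to choose $q$ and $\theta$. A \emph{pilot sample} $(v,h)$ is made by running $K$ sweeps from a fixed state of $\cS$ to reach $h$, and then drawing $v\sim\pi(\cdot\mid h)$. Let $\cJ$ be the family of the $n^2-n+1$ nonempty cyclic intervals of $\{1,\dots,n\}$.

\begin{definition}[Pilot]\label{d:pilot}
Run the following stage for $T=100n,200n,400n,\dots$, with fresh randomness in every step, until a stage accepts.
\begin{enumerate}
\item \emph{Marginals.} Draw $T$ pilot samples, of which $N_i(\sigma)$ have $h_i=\sigma$. Put $q_0(h)=\prod_i\frac{1+N_i(h_i)}{T+2}$.
\item \emph{Tables.} Draw $T$ pilot samples. Let $A$ consist of $\cS$ and their hidden states, and let $\pi_A$ be proportional to $w$ on $A$. For each $J\in\cJ$, call $z$ a key if some sample has $h_J=z$, and store the visible vector $v_z$ of the first such sample. Put
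\[
q_J(h)=\frac{\pi(h_{J^c}\mid v_z)}{\text{number of keys for }J}\quad\text{if $z=h_J$ is a key},
\]
and $q_J(h)=0$ otherwise. Let $q$ be the uniform mixture of $q_0$, $\pi_A$ and all the $q_J$. It has at most $2n^2$ components.
\item \emph{Level.} Draw $T$ independent priorities $w(h)/(q(h)U)$, with $h\sim q$ and $U$ independent and uniform on $(0,1)$. Let $\theta$ be the second largest.
\item \emph{Test.} Draw $T$ pilot samples and mark each with probability $s(h)$. Accept $(q,\theta)$ if at least one is marked.
\end{enumerate}
\end{definition}

LS-MCLV runs the pilot and then computes \eqref{e:est} with fresh randomness.

\subsection{Finite-Sample Unbiasedness}

\begin{theorem}[Unbiased estimates with exponential tails]\label{t:acc}
Let $K\ge1$ and $R\ge3$, and let $f$ take values in a Euclidean space, with $\|f\|\le B$. LS-MCLV halts almost surely, and
\[
\EE\hat F(f)=F(f),\qquad \EE\|\hat F(f)-F(f)\|^2\le\frac{7B^2Z^2}{\delta R}.
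\]
For $0<\epsilon\le1$,
\[
\PP\big(\|\hat F(f)-F(f)\|\ge\epsilon BZ\big)\le4\exp(-\delta\epsilon^2R/75).
\]
\end{theorem}

\subsection{Running Time Below the Cube Root}

An \emph{operation} is a sweep, a draw from $q$, an evaluation of $w$, $q$ or $f$, or the insertion of a sample into the tables. Apart from the evaluation of $f$, each takes polynomial time (Section~\ref{s:cost}). The number of operations is governed by the overlap
\[
\omega(q)=\sum_h\min\{\pi(h),q(h)\}.
\]
The following lower bound on the overlap is the main step of the paper.

\begin{lemma}[The learned mixture is a large target]\label{l:overlap}
Let $K\ge L/\delta$ and $\mu=2^{-19}n^{-14}2^{-\gamma n}$. In every stage with $T\ge64/\mu$, we have $\omega(q)\ge\mu$ with probability at least $0.9$.
\end{lemma}

The exponent has a simple explanation. Write $H$ for the entropy of $h$ and $I=I(h;v)$. The product of the marginals misses $\pi$ by $\kappa n-I$ bits of relative entropy, and this is at most $n-H$. A table keyed on a fraction $u$ of the entropy has about $2^{uH}$ entries and misses by about $(1-u)I$ bits. Balancing these two costs gives $HI/(H+I)$. The largest possible value of $\min\{\kappa n-I,\,HI/(H+I)\}$ is $\gamma n$. The proof makes this comparison state by state, so it needs no concentration of $\log\pi(h)$.

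\begin{theorem}[Main theorem]\label{t:time}
For every RBM, every $\cS$, every $R\ge3$ and every $K\ge L/\delta$, LS-MCLV has the guarantees of Theorem~\ref{t:acc}, and its expected number of operations, pilot included, is
\[
O\Big((K+R)\,\min\Big\{n^2\frac Z{Z_\cS},\ n^{14}\,2^{\gamma n}\Big\}\Big).
\]
The implied constant is universal.
\end{theorem}

The condition on $K$ does not require knowing $\delta$. The default $K=\lceil LR\rceil$ satisfies it whenever $R\ge1/\delta$. For smaller $R$ and $\epsilon\le1$, neither \eqref{e:old} nor our tail bound is informative.

\begin{corollary}[Size of the exponent]\label{c:exp}
Let $\phi$ be the expected fraction of hidden units changed by one sweep in equilibrium. Then
\[
\frac\kappa3\le\gamma\le\min\Big\{\frac\kappa2,\ \frac{1-\phi}3,\ \frac13-\frac\delta9,\ \frac{\log(2-\delta)}2\Big\}.
\]
\end{corollary}

For example, $\kappa=1/2$ gives $\gamma<0.212$, and $\kappa=1/4$ gives $\gamma<0.117$. Taking $f=1$, $K=\lceil L/\delta\rceil$ and $R=\lceil75\ln(4/\alpha)/(\delta\epsilon^2)\rceil$ in Theorem~\ref{t:time} gives the next statement.

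\begin{corollary}[Partition function]
For $\epsilon,\alpha\in(0,1)$, there is a positive unbiased estimator of $Z$ that has relative error at most $\epsilon$ with probability at least $1-\alpha$. Its expected number of operations is
$O\big(\delta^{-1}(L+\epsilon^{-2}\ln(4/\alpha))\,n^{14}2^{\gamma n}\big)$.
\end{corollary}

\subsection{Minimizing the Number of Sweeps}

If only access to the model is counted, the tables are unnecessary. The \emph{dense variant} replaces all the $q_J$ in step~2 by the single distribution $q_*=\frac1T\sum_{j=1}^T\pi(\cdot\mid v_j)$, where $v_1,\dots,v_T$ are the visible vectors drawn in that step. An evaluation of $q$ now takes time proportional to $T$.

\begin{theorem}[The exponent for sweeps is $\kappa/3$]\label{t:sweeps}
\leavevmode
\begin{enumerate}
\item[(a)] The dense variant has the guarantees of Theorem~\ref{t:acc}. If $K\ge L/\delta$, its expected number of operations is $O((K+R)\,n^2\,2^{\kappa n/3})$.
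\item[(b)] Fix an integer $k\le n$. Consider all joint laws in which the bits of $h$ are independent given $v$ and $\sum_iI(h_i;v)\le k$. Suppose an algorithm sees the law only through exact samples of $(v,h)$, samples of $v$ given a chosen $h$, and the values $w(h)$ and $\pi(h_i\mid v)$. If on every such law it estimates $Z=\sum_hw(h)$ to relative error $1/4$ with probability at least $2/3$, then on some such law it makes $\Omega(2^{k/3})$ calls in expectation.
\end{enumerate}
\end{theorem}

The proof of (a) also applies in the model of (b), with exact samples in place of sweeps. The two bounds therefore match in that model up to polynomial factors. Part (b) pads the lower bound of Motwani, Panigrahy, and Xu (2007). It is not a hardness result for RBMs given by their weights.

\section{Training Restricted Boltzmann Machines}

\subsection{Gradient Estimates}

Let $\mathcal L$ be the average log-likelihood of training vectors $\bar v_1,\dots,\bar v_N$, and put
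\[
f(v,h)=\frac1N\sum_{j=1}^N\bar v_j\,\EE[h\mid\bar v_j]^{\mathsf T}-vh^{\mathsf T}.
\]
Then $F(f)=Z\,\nabla_{\mathbf W}\mathcal L$, and every entry of $f$ lies in $[-1,1]$. Theorems~\ref{t:acc} and~\ref{t:time} give the following.

\begin{corollary}[Unbiased gradient direction]
The mean of $\hat F(f)$ is $Z\,\nabla_{\mathbf W}\mathcal L$. For $0<\epsilon\le1$, with probability at least $1-4n_Vn\,e^{-\delta\epsilon^2R/75}$, every entry of $\hat F(f)/Z$ is within $\epsilon$ of the corresponding entry of $\nabla_{\mathbf W}\mathcal L$. For $K\ge L/\delta$, the expected cost is that of Theorem~\ref{t:time}.
\end{corollary}

\subsection{Correspondence and Differences Between LS-MCLV and MCLV}

If $q$ is proportional to $w$ on $\cS$ and $\theta=Z_\cS$, then $s$ is the indicator of $\cS$ and our tours are those of MCLV. The general case differs in two ways.
{\bf (i)} A tour can stop at a state that has never been seen or stored.
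{\bf (ii)} The weight $Zm$ of the target is no longer known. The factor $(R-1)\theta/\tau$ estimates it without bias and independently of the tours.

\subsection{Computational Complexity}\label{s:cost}

We count real arithmetic operations and elementary random draws at unit cost. A sweep or an evaluation of $w$ costs $O(n_Vn)$. Each table is a trie whose entries point to the $n$ numbers $\pi(h_i=1\mid v_z)$, so an insertion, a draw from $q$, or an evaluation of $q$ given $w(h)$ costs $O(n^3)$. The weights of $\cS$ are computed once, as in MCLV. Apart from this and the evaluations of $f$, the running time is the bound of Theorem~\ref{t:time} times $O(n_Vn+n^3)$.

Memory is proportional to the last value of $T$, up to polynomial factors. It can therefore be exponential, whereas MCLV stores only $\cS$. By symmetry, all our results also hold with the two layers exchanged.

\section{Related Work}

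\paragraph{Tours and regeneration.}
The bound \eqref{e:old} rests on a variance estimate of Avrachenkov, Ribeiro, and Sreedharan (2016). Teixeira et al.\ (2022) shorten tours for subgraph counting by stratifying the state space. Our rules for starting and stopping are those of the artificial atom of Brockwell and Kadane (2005), and McKimm et al.\ (2022) also estimate normalizing constants from regeneration times. Lemma~\ref{l:tour} adapts the classical spectral bound on hitting times (Aldous and Fill 2002). The exponential clock in \eqref{e:est} is due to Huber (2017), and the choice of $\theta$ comes from priority sampling (Duffield, Lund, and Thorup 2007).

\paragraph{Sum estimation.}
On a set of $D$ weighted items, Beretta and T\v{e}tek (2022), improving on Motwani, Panigrahy, and Xu (2007), estimate the total weight with $O(D^{1/3}\epsilon^{-4/3})$ proportional and uniform samples. They also prove a lower bound of $\Omega(\min\{D^{1/3}\epsilon^{-4/3},D\})$. Bressan, Peserico, and Pretto (2018) and Ben-Hamou, Oliveira, and Peres (2018) obtain square-root bounds from collisions of random walks. Bhattacharya, Mondal, and Pradhan (2026) give almost instance-optimal bounds for weighted sampling. These methods treat states as unstructured items. Theorem~\ref{t:time} escapes the cube-root lower bound by using the product form of $\pi(h\mid v)$.

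\paragraph{Annealing, bridges and hashing.}
Annealing (Neal 2001; \v{S}tefankovi\v{c}, Vempala, and Vigoda 2009; Guo et al.\ 2026) takes polynomial time when every distribution along a path can be sampled quickly, and is then the better method. We assume mixing of one chain only. Feng, Guo, and Yang (2026) prove rapid mixing for a class of positively weighted RBMs. The role of overlap goes back to Bennett (1976), and Block and Shetty (2026) analyze estimation from a given proposal.

Averaging conditional distributions over Gibbs samples is the idea of Chib (1995), and our analysis of $q_*$ is a form of soft covering (Wyner 1975). Keying on a block of bits is the hash of Indyk and Motwani (1998), and Charikar and Siminelakis (2017) use hashing to evaluate large mixtures. Identity \eqref{e:shearer} below is a pointwise form of the argument behind Shearer's inequality (Chung et al.\ 1986). What is new here is the overlap guarantee for every RBM and the running times that follow from it.

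\section{Conclusions}

Learning the stopping rule keeps MCLV unbiased and brings its worst-case exponent below the value $1/3$ that limits generic estimators. The improvement is asymptotic: we have not optimized the polynomial factors, and we report no experiments. We do not know whether the total time can match the sweep exponent $\kappa/3$, or whether a constant spectral gap alone permits subexponential time.

\section{Appendix}

\subsection{Proof of Lemma~\ref{l:tour}}

\begin{proof}
Regard $\pi$ as a row vector on hidden states, and work in $L^2(\pi)$. Let $D=\mathrm{diag}(1-s)$ and $u=D^{1/2}\one$, so that $\|u\|^2=1-m$. Let $\Pi$ be the projection onto constants. Since $0\preceq P\preceq(1-\delta)I+\delta\Pi$, the operator $Q=D^{1/2}PD^{1/2}$ has norm at most $1-\delta+\delta(1-m)=1-\delta m$. Hence, for $k\ge1$,
\begin{equation}\label{e:avoid}
\pi(PD)^k\one=\langle u,Q^{k-1}u\rangle\le(1-\delta m)^k .
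\end{equation}
Because $\pi P=\pi$, the row vector $h\mapsto m\,\PP(\xi>j,\ h^{(j)}=h)$ equals
\[
\pi(I-D)(PD)^j=\pi(PD)^j-\pi(PD)^{j+1}.
\]
By \eqref{e:avoid}, the sum of these vectors over $j\ge k$ is $\pi(PD)^k$. For $k=0$ it is $\pi$. Given $\xi>j$ and $h^{(j)}=h$, the vector $v^{(j)}$ has law $\pi(\cdot\mid h)$. Therefore $m\,\EE Y=F(f)/Z$, and $f=1$ gives $\EE\xi=1/m$.

Taking total masses gives $m\,\EE(\xi-k)_+\le(1-\delta m)^k$ for all integers $k\ge0$. The function $z\mapsto\EE(\xi-z)_+$ is linear between integers. So, for $z=k+r$ with $0\le r<1$,
\[
m\,\EE(\xi-z)_+\le(1-\delta m)^k(1-\delta mr)\le e^{-\delta mz}.
\]
For $k\ge2$ we conclude that
\[
\EE\xi^k=k(k-1)\int_0^\infty z^{k-2}\,\EE(\xi-z)_+\,dz\le\frac{k!}{m(\delta m)^{k-1}} .\qedhere
\]
\end{proof}

\subsection{The Cost of the Pilot}

Let $\nu$ be the law of a pilot sample. The function $z\mapsto\ln(1+e^z)$ is $1$-Lipschitz, so $\ln w$ varies by at most $\sum|\mathbf a_i|+\sum|\mathbf W_{ki}|$. Thus $\min_h\pi(h)\ge100n\,e^{-L}$. The spectral decomposition of $P$ gives $|P^K(h,h')/\pi(h')-1|\le(1-\delta)^K/\min_h\pi(h)$. Hence, if $K\ge L/\delta$,
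\begin{equation}\label{e:mix}
\Big|\frac{\nu(v,h)}{\pi(v,h)}-1\Big|\le\frac1{100n}\qquad\text{for all }v,h,
\end{equation}
and the same holds for all marginals. For every $K$ we also have
\begin{equation}\label{e:comp}
\omega(q)\ge\frac{\omega(q')}{M}\quad\text{for each of the $M$ components $q'$ of $q$},
\qquad
\omega(\pi_A)=\pi(A)\ge\frac{Z_\cS}Z .
\end{equation}

\begin{lemma}\label{l:pilot}
In both variants, the pilot halts almost surely for every $K\ge1$. Suppose that $K\ge L/\delta$, that $T_1\ge100n$, and that $\PP(\omega(q)\ge64/T)\ge0.9$ in every stage with $T\ge T_1$. Then the whole algorithm makes $O((K+R)T_1)$ operations in expectation.
\end{lemma}

\begin{proof}
Fix a stage and condition on $q$. A priority has a continuous law, and exceeds $z$ with probability $\sum_h\min\{q(h),w(h)/z\}$. This function equals $\omega(q)$ at $z=Z$ and $Zm/\theta$ at $z=\theta$. There are two consequences.

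First, $Zm/\theta$ is distributed as the second smallest of $T$ uniform variables, that is, as $\mathrm{Beta}(2,T-1)$. Therefore
\begin{equation}\label{e:beta}
\EE[\theta/(Zm)]=T .
\end{equation}
Second, the number of priorities above $Z$ is binomial with mean $T\omega(q)$. If this mean is at least $64$, Chebyshev's inequality gives $\theta\ge Z$ except with probability $64/63^2<0.02$. When $\theta\ge Z$ we have $m\ge\omega(q)$.

For any $K\ge1$ the law $\nu$ has full support, so $\nu\ge c_0\pi$ for some $c_0>0$. The test then accepts with probability at least $1-e^{-c_0Tm}$. By \eqref{e:comp}, $\omega(q)$ is bounded below uniformly in $T$. So every sufficiently late stage accepts with probability at least $0.9$, and the pilot halts almost surely.

Now let $K\ge L/\delta$. By \eqref{e:mix},
\begin{equation}\label{e:test}
1-e^{-Tm/2}\le\PP(\text{accept}\mid q,\theta)\le2Tm .
\end{equation}
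A stage with $T\ge T_1$ therefore fails with probability at most $0.1+0.02+e^{-32}<0.13$.

A stage itself uses $O(KT)$ operations. If it accepts, computing \eqref{e:est} takes on average $R\theta/(Zm)$ proposals and $R/m$ sweeps. By \eqref{e:beta} and \eqref{e:test},
\[
\EE\Big[\one\{\text{accept}\}\Big(\frac{R\theta}{Zm}+\frac Rm\Big)\Big]\le3RT .
\]
Stages are independent, so the total expected cost is $O(K+R)\sum_TT\,\PP(\text{stage $T$ is reached})$. The terms with $T<2T_1$ add up to $O(T_1)$. Each later term is at most $0.26$ times the one before it.
\end{proof}

\subsection{Proof of Theorem~\ref{t:acc}}

We use the Bernstein inequality of Pinelis and Sakhanenko (1986). If $X_1,\dots,X_R$ are independent centered vectors in a Hilbert space, and $\EE\|X_r\|^k\le\frac{k!}2\sigma^2\Lambda^{k-2}$ for all $k\ge2$, then
\[
\PP\Big(\Big\|\frac1R\sum_rX_r\Big\|\ge z\Big)\le2\exp\Big(-\frac{Rz^2}{2(\sigma^2+\Lambda z)}\Big).
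\]

\begin{proof}
The pilot halts by Lemma~\ref{l:pilot}. Condition on its output $(q,\theta)$; none of the bounds below depends on it. The proposals arrive as a Poisson process of rate one. By thinning, the kept proposals arrive at rate $Zm/\theta$, and their values are independent of each other and of the arrival times, with law $\pi s/m$. Thus
\[
\hat F(f)=Z\,G\,\bar V,\qquad G=\frac{R-1}{\tau'},\qquad\bar V=\frac1R\sum_rmY_r,
\]
where $\tau'=\tau Zm/\theta$ has the $\mathrm{Gamma}(R,1)$ law and is independent of $\bar V$. We have $\EE G=1$ and $\Var G=1/(R-2)$. Lemma~\ref{l:tour} gives $\EE\bar V=\bar f$, where $\bar f=F(f)/Z$, and $\EE\|mY_r\|^k\le k!B^k\delta^{1-k}$. This proves unbiasedness, and
\[
\EE\|G\bar V-\bar f\|^2=\EE G^2\;\EE\|\bar V-\bar f\|^2+\|\bar f\|^2\Var G
\le\frac{4B^2}{\delta R}+\frac{3B^2}R\le\frac{7B^2}{\delta R}.
\]

Centering multiplies the $k$th moment by at most $2^k$. Bernstein's inequality therefore applies with $\sigma^2=8B^2/\delta$ and $\Lambda=2B/\delta$, and gives
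\[
\PP(\|\bar V-\bar f\|\ge\epsilon B/2)\le2e^{-\delta\epsilon^2R/72}.
\]
Next, $\PP(\tau'\le(R-1)u)$ is the probability that a Poisson variable of mean $(R-1)u$ is at least $R$. The Poisson Chernoff bound shows that this probability for $u<1$, and its complement for $u>1$, is at most $\exp(-(R-1)(u-1-\ln u))$. Moreover $u-1-\ln u\ge(u-1)^2/(2\max\{1,u\}^2)$. Taking $u=1/(1\pm\epsilon/4)$ gives
\[
\PP(|G-1|\ge\epsilon/4)\le2e^{-(R-1)\epsilon^2/50}\le2e^{-R\epsilon^2/75}.
\]
Outside these two events, $\|G\bar V-\bar f\|\le\frac54\cdot\frac{\epsilon B}2+\frac{\epsilon B}4<\epsilon B$.
\end{proof}

\subsection{Proof of Lemma~\ref{l:overlap}}

\begin{proof}
Put
\[
x=\gamma n+3,\qquad t=\log(8n^3),\qquad\beta=\log(T/16),\qquad\eta=2^{-x-4t}/8 .
\]
Then $\mu=\eta/(2n^2)$, and $T\ge64/\mu$ implies $\beta\ge x$. By \eqref{e:comp}, it suffices to find a component of $q$ with overlap at least $\eta$.

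\paragraph{Step 1: the estimated marginals.}
Let $\Delta\ge0$ be the sum over $i$ of the relative entropy, in bits, of the $i$th marginal of $\pi$ with respect to the $i$th marginal of $q_0$. A binomial variable $X$ with parameters $T$ and $u$ satisfies $\EE[1/(1+X)]\le1/((T+1)u)$. By Jensen's inequality, \eqref{e:mix} and $T\ge100n$,
\[
\EE\Delta\le n\log\Big(\frac{T+2}{T+1}\cdot\frac{100n}{100n-1}\Big)<0.03 .
\]
So $\Delta\le1$ with probability at least $0.97$. Fix such a $q_0$. The samples used for the tables are independent of it.

\paragraph{Step 2: a set of good states.}
For $(v,h)\sim\pi$ define
\[
d_i=-\log\pi(h_i\mid h_1,\dots,h_{i-1}),\qquad y_i=-\log\pi(h_i\mid v),\qquad c=-\log q_0(h).
\]
Write $d_J$ and $y_J$ for sums over $i\in J$. The full sums are $d=-\log\pi(h)$ and $y=-\log\pi(h\mid v)$. Put $\ell=c-y$, and let $\ell_-$ be its negative part. Then
\begin{equation}\label{e:means}
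\EE c\le n+1,\qquad\EE\ell=\kappa n+\Delta\le\kappa n+1,\qquad
\EE\ell_-\le\EE2^{-\ell}=\EE\frac{q_0(h)}{\pi(h\mid v)}\le1 .
\end{equation}

Consider the function
\[
\Gamma(c,\ell)=\tfrac13\big(c+\ell-\sqrt{c^2-c\ell+\ell^2}\big)
\]
on $\mathbb R^2$. The square root is a norm, and it gives length one to $(1,0)$, $(0,1)$ and $(1,1)$. By the triangle inequality, $\Gamma$ is concave and nondecreasing in each argument, $\Gamma(c+1,\ell+1)\le\Gamma(c,\ell)+1$, and $\Gamma(c,\ell)\ge-\ell_-$ when $c\ge0$. Also $\Gamma(n,\kappa n)=\gamma n$. Jensen's inequality and \eqref{e:means} now give
\[
\EE\,\Gamma(c,\ell)_+\le\Gamma(n+1,\kappa n+1)+1\le x-1 .
\]
By Markov's inequality and $\gamma\le1/3$, the event $\Gamma(c,\ell)<x$ has probability at least $1/x\ge1/(2n)$.

For each $J\in\cJ$,
\begin{equation}\label{e:shearer}
\EE\big[\pi(h_J)\,2^{d_J}\big]=\sum_h\pi(h_J)\prod_{i\notin J}\pi(h_i\mid h_1,\dots,h_{i-1})=1 .
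\end{equation}
To see the last equality, fix $h_J$ and sum out the other bits in decreasing order of index. Hence $\PP(\pi(h_J)>2^{t-d_J})\le2^{-t}$. Also $\PP(y_i>t)\le2^{-t}$, because given $v$ at most one value of $h_i$ has probability below $2^{-t}$. These exceptional events have total probability at most $2n^22^{-t}=1/(4n)$. Thus, with probability at least $1/(4n)$,
\begin{equation}\label{e:good}
\Gamma(c,\ell)<x,\qquad\max_iy_i\le t,\qquad\pi(h_J)\le2^{t-d_J}\ \text{ for all }J\in\cJ .
\end{equation}

\paragraph{Step 3: every good state is served by some component.}
We claim that \eqref{e:good} implies (A), or (B), or (C$_J$) for some $J\in\cJ$, where
\begin{align*}
\text{(A)}\quad&\pi(h)\ge16/T,\\
\text{(B)}\quad&q_0(h)\ge2^{-x}\pi(h),\\
\text{(C$_J$)}\quad&\pi(h_J)\le2^{t-\beta}\quad\text{and}\quad\pi(h)\ge2^{-\beta-x-2t}\,\pi(h_{J^c}\mid v).
\end{align*}
Suppose that (A) and (B) fail. Then $x\le\beta<d<c-x$.

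Divide a circle of circumference $d$ into consecutive arcs of lengths $d_1,\dots,d_n>0$, and spread mass $y_i$ evenly over arc $i$. A uniformly placed window of length $\beta$ contains mass $y\beta/d$ on average. Choose a window containing at most this mass, and let $J\in\cJ$ index the arcs it meets. At most two of them are not fully covered, so
\[
d_J\ge\beta,\qquad y_J\le y\beta/d+2t .
\]
The first inequality and \eqref{e:good} give the first half of (C$_J$). The second gives
\[
\log\frac{\pi(h_{J^c}\mid v)}{\pi(h)}=d-y+y_J\le\beta+(d-y)\Big(1-\frac\beta d\Big)+2t .
\]
It remains to show that $(d-y)(1-\beta/d)\le x$. This is clear if $d\le y$. Otherwise $0<d-y<\ell-x$ and $0<1-\beta/d\le1-x/(c-x)$, so
\[
(d-y)\Big(1-\frac\beta d\Big)-x\le\frac{(\ell-x)(c-2x)}{c-x}-x=\frac{3x^2-2(c+\ell)x+c\ell}{c-x}.
\]
As a polynomial in $x$, the numerator has smaller root $\Gamma(c,\ell)$ and attains its minimum at $(c+\ell)/3$. We have $x>\Gamma(c,\ell)$ by \eqref{e:good}. We have $x<(c+\ell)/3$ because $x<\ell$ and $2x<c$. So the numerator is negative, which proves the claim.

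There are at most $2n^2$ alternatives. Hence one of them has probability at least $1/(8n^3)=2^{-t}$ under $\pi$. Which one does so depends on $q_0$ and $T$, but not on the samples used for the tables.

\paragraph{Step 4: each alternative gives overlap.}
If it is (B), then $\omega(q_0)=\EE\min\{1,q_0(h)/\pi(h)\}\ge2^{-x-t}\ge\eta$.

If it is (A), then by \eqref{e:mix} each hidden state satisfying (A) is absent from $A$ with probability at most $e^{-8}$. By Markov's inequality, $A$ contains at least half of their total mass except with probability $2e^{-8}$. In that case $\omega(\pi_A)\ge2^{-t-1}\ge\eta$.

Suppose it is (C$_J$). For $z\in\{0,1\}^J$ put
\[
X_z=\one\{z\text{ is a key}\}\sum_{h:\,h_J=z}\min\Big\{\pi(h),\frac{\pi(h_{J^c}\mid v_z)}T\Big\},\qquad X=\sum_zX_z .
\]
Then $0\le X_z\le1/T$. There are at most $T$ keys, so $\omega(q_J)\ge X$. Given the values of $h_J$ in all $T$ samples, the stored vectors $v_z$ are independent, with laws $\nu(\cdot\mid h_J=z)$. Write $\nu(z)$ and $\pi(z)$ for the probabilities that $h_J=z$. A string $z$ is a key with probability at least $\frac12\min\{1,T\nu(z)\}$. So, by \eqref{e:mix},
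\[
\PP(z\text{ is a key},\ v_z=v)\ge\tfrac12\min\Big\{T,\frac1{\nu(z)}\Big\}\nu(v,z)\ge\tfrac14\min\Big\{T,\frac1{\pi(z)}\Big\}\pi(v,z).
\]
The hidden bits are independent given $v$, so $\pi(v,h_J)\,\pi(h_{J^c}\mid v)=\pi(v,h)$. Therefore
\[
\EE X\ge\frac14\sum_{v,h}\pi(v,h)\,\min\Big\{T,\frac1{\pi(h_J)}\Big\}\min\Big\{\frac{\pi(h)}{\pi(h_{J^c}\mid v)},\frac1T\Big\}.
\]
Recall that $T=2^{\beta+4}$. On (C$_J$), the two minima are at least $2^{\beta-t}$ and $2^{-\beta-x-2t}$ respectively. Since (C$_J$) has probability at least $2^{-t}$, we get $\EE X\ge2^{-x-4t}/4=2\eta$.

For $z\ne z'$, the events of being a key are negatively correlated, because $(1-\nu(z)-\nu(z'))^T\le(1-\nu(z))^T(1-\nu(z'))^T$. With the conditional independence of the stored vectors, this gives $\EE X_zX_{z'}\le\EE X_z\,\EE X_{z'}$. Hence $\Var X\le\sum_z\EE X_z^2\le\EE X/T$. By Chebyshev's inequality,
\[
\PP(X<\eta)\le\frac4{T\,\EE X}\le\frac2{T\eta}\le\frac1{32}.
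\]

In all three cases the total failure probability, including Step~1, is at most $0.03+1/32<0.1$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:time}}

\begin{proof}
By \eqref{e:comp}, $\omega(q)\ge64/T$ always holds once $T\ge128n^2Z/Z_\cS$. By Lemma~\ref{l:overlap}, it holds with probability at least $0.9$ once $T\ge64/\mu$. Both thresholds exceed $100n$. Apply Lemma~\ref{l:pilot} with $T_1$ equal to the smaller one.
\end{proof}

\subsection{Proof of Corollary~\ref{c:exp}}

\begin{proof}
For $\kappa\in[0,1]$ we have $\max\{1-\kappa/2,(1+\kappa)/2\}\le\sqrt{1-\kappa+\kappa^2}\le1$. Hence
\begin{equation}\label{e:gam}
\kappa/3\le\gamma\le\min\{\kappa/2,\ (1+\kappa)/6\}.
\end{equation}
Let $A_i=\EE[h_i\mid v]$. In equilibrium, two consecutive hidden states are independent draws from $\pi(\cdot\mid v)$, where $v$ is the visible state between them.

Unit $i$ therefore flips with probability $2\,\EE[A_i(1-A_i)]$. The binary entropy of $u$ is at least $4u(1-u)$, so $I(h_i;v)\le1-4\,\EE[A_i(1-A_i)]$. Averaging over $i$ gives $\kappa\le1-2\phi$.

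For the same reason, $\Var A_i$ is the covariance of two consecutive values of $h_i$, which is at most $(1-\delta)\Var h_i$. By Jensen's inequality,
\[
I(h_i;v)\le\log\EE\frac{\pi(h_i\mid v)}{\pi(h_i)}=\log\Big(1+\frac{\Var A_i}{\Var h_i}\Big)\le\log(2-\delta)\le1-\frac\delta{2\ln2}.
\]
Insert these bounds on $\kappa$ into \eqref{e:gam}, and use $12\ln2<9$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sweeps}}

\begin{proof}[Proof of (a)]
The proof of Theorem~\ref{t:acc} applies unchanged. For the cost, fix $q_0$ with $\Delta\le1$ as in Step~1 above, and keep the notation $c,d,y,\ell$. Now put $x=\kappa n/3+1$ and $\zeta=1/(5n)$, and let $T\ge2^x$.

By \eqref{e:means}, $\EE\ell_+\le3x-1$, so $\PP(\ell<3x)\ge1/(3x)\ge2\zeta$. Since $\ell=(c-d)+(d-y)$, one of the events $c-d\le x$ and $d-y\le2x$ has probability at least $\zeta$. In the first case $\omega(q_0)\ge\zeta2^{-x}$.

In the second case put
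\[
U_j(h)=\frac{\pi(h\mid v_j)}{2^x\,T\,\pi(h)}\,\one\{\pi(h\mid v_j)\le2^{2x}\pi(h)\},\qquad
X=\sum_h\pi(h)\min\Big\{1,\sum_{j=1}^TU_j(h)\Big\}.
\]
Then $X\le\omega(q_*)$ and $0\le U_j(h)\le1$. By \eqref{e:mix} and $x\ge1$, we also have $T\,\EE U_1(h)\le1$. Using $\min\{1,\sum_jU_j\}\ge1-\prod_j(1-U_j)$, independence, and \eqref{e:mix} again,
\[
\EE X\ge\sum_h\pi(h)\big(1-e^{-T\EE U_1(h)}\big)\ge\frac T2\sum_h\pi(h)\,\EE U_1(h)\ge\frac{\zeta2^{-x}}4 .
\]
Changing one $v_j$ changes $X$ by at most $2^{-x}/T$, so $\Var X\le2^{-2x}/T$ by the Efron--Stein inequality. Hence $X\ge\zeta2^{-x}/8$ except with probability $64/(T\zeta^2)$.

The mixture has three components. So, for a large enough universal $C$, every stage with $T\ge T_1=Cn^22^{\kappa n/3}$ has $\omega(q)\ge\zeta2^{-x}/24\ge64/T$ with probability at least $0.9$. Lemma~\ref{l:pilot} completes the proof.
\end{proof}

\begin{proof}[Proof of (b)]
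We may assume that $k$ is large. Put $D=2^k$ and $u=\lceil D^{2/3}\rceil$. Let $U$ be a uniformly random subset of $\{0,1\}^k$, of size $u$ in one case and $2u$ in the other. Let $v$ be the first $k$ bits of $h$. Set $w(h)=1$ if these bits lie in $U$, and $w(h)=D^{-2}$ otherwise. The bits of $h$ are independent given $v$, and $\sum_iI(h_i;v)\le k$. The conditional distributions do not depend on $U$. Since $2^{k-n}Z\in[|U|,|U|+1]$, an estimate with relative error $1/4$ tells the two cases apart.

Call a string in $\{0,1\}^k$ new if it has not yet occurred in a sample or a weight query. Consider an ideal oracle that answers each sample request with a uniformly random new string followed by uniform bits. It gives weight $1$ to strings first seen in a sample, and weight $D^{-2}$ to strings first seen in a query. In either case, the first $j\le D/2$ calls can be coupled with this oracle until a sample repeats a string, a sample falls outside $U$, or a query at a new string finds $U$. This happens with probability $O(j^2/u+ju/D)$.

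Take $j=\lfloor c_0D^{1/3}\rfloor$ with $c_0$ small. The two transcripts of length $j$ are then within total variation distance $1/6$, while the final outputs are at distance at least $1/3$. So the algorithm makes more than $j$ calls with probability at least $1/6$. Averaging over $U$ gives a law on which it makes $\Omega(D^{1/3})$ calls in expectation.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aldous, D., and Fill, J. 2002. \emph{Reversible Markov Chains and Random Walks on Graphs}. Unfinished monograph.
\item Avrachenkov, K.; Ribeiro, B.; and Sreedharan, J. 2016. Inference in OSNs via lightweight partial crawls. In \emph{SIGMETRICS}.
\item Ben-Hamou, A.; Oliveira, R.; and Peres, Y. 2018. Estimating graph parameters with random walks. arXiv:1709.00869.
\item Bennett, C. 1976. Efficient estimation of free energy differences from Monte Carlo data. \emph{J. Comput. Phys.} 22.
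\item Beretta, L., and T\v{e}tek, J. 2022. Better sum estimation via weighted sampling. In \emph{SODA}. arXiv:2110.14948.
\item Bhattacharya, A.; Mondal, S.; and Pradhan, P. 2026. Almost instance optimal sum and moment estimation using weighted sampling. arXiv:2610.08134.
\item Block, A., and Shetty, A. 2026. Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.
\item Bressan, M.; Peserico, E.; and Pretto, L. 2018. On approximating the stationary distribution of time-reversible Markov chains. In \emph{STACS}. arXiv:1801.00196.
\item Brockwell, A., and Kadane, J. 2005. Identification of regeneration times in MCMC simulation, with application to adaptive schemes. \emph{J. Comput. Graph. Statist.} 14.
\item Charikar, M., and Siminelakis, P. 2017. Hashing-based-estimators for kernel density in high dimensions. In \emph{FOCS}.
\item Chib, S. 1995. Marginal likelihood from the Gibbs output. \emph{J. Amer. Statist. Assoc.} 90.
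\item Chung, F.; Graham, R.; Frankl, P.; and Shearer, J. 1986. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43.
\item Duffield, N.; Lund, C.; and Thorup, M. 2007. Priority sampling for estimation of arbitrary subset sums. \emph{J. ACM} 54.
\item Feng, W.; Guo, H.; and Yang, M. 2026. Rapid mixing in positively weighted restricted Boltzmann machines. arXiv:2604.00963.
\item Guo, H.; Liu, H.; Yang, X.; Yin, Y.; and Zhang, Y. 2026. Optimal simulated annealing for partition function estimation. arXiv:2609.20337.
\item Huber, M. 2017. A Bernoulli mean estimate with known relative error distribution. \emph{Random Structures Algorithms} 50.
\item Indyk, P., and Motwani, R. 1998. Approximate nearest neighbors: Towards removing the curse of dimensionality. In \emph{STOC}.
\item Long, P., and Servedio, R. 2010. Restricted Boltzmann machines are hard to approximately evaluate or simulate. In \emph{ICML}.
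\item McKimm, H.; Wang, A.; Pollock, M.; Robert, C.; and Roberts, G. 2022. Sampling using adaptive regenerative processes. arXiv:2210.09901.
\item Motwani, R.; Panigrahy, R.; and Xu, Y. 2007. Estimating sum by weighted sampling. In \emph{ICALP}.
\item Neal, R. 2001. Annealed importance sampling. \emph{Statist. Comput.} 11.
\item Pinelis, I., and Sakhanenko, A. 1986. Remarks on inequalities for large deviation probabilities. \emph{Theory Probab. Appl.} 30.
\item Savarese, P.; Kakodkar, M.; and Ribeiro, B. 2018. From Monte Carlo to Las Vegas: Improving restricted Boltzmann machine training through stopping sets. In \emph{AAAI}. arXiv:1711.08442.
\item \v{S}tefankovi\v{c}, D.; Vempala, S.; and Vigoda, E. 2009. Adaptive simulated annealing: A near-optimal connection between sampling and counting. \emph{J. ACM} 56.
\item Teixeira, C.; Kakodkar, M.; Dias, V.; Meira, W.; and Ribeiro, B. 2022. Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. \emph{Data Min. Knowl. Discov.} 36.
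\item Wyner, A. 1975. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory} 21.
\end{list}

\end{document}
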